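# Spikes and dissipation jointly limit the tasks that a kinetic Ising network can solve

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy flow per spike has been proposed as a measure of how much a neuronal population can compute with limited energy and time. We prove a quantitative form of this proposal for nonstationary kinetic Ising networks with arbitrary couplings and any number of hidden neurons. Trials begin and end without the stimulus, and responses are triggered by the current state of the network. Two resources enter. The spike budget $\mathcal N$ is an expected spike count in which each firing probability is maximized over stimuli. The dissipation $\mathcal C$ is the entropy flow of a trial, including its reset, plus a term that measures parameter drift. If each neuron sees at most one stimulus feature per bin, a task of approximate polynomial degree $d$ requires $(\mathcal N+1)(\mathcal C+1)\ge c\,d^2$, where $c>0$ is an absolute constant. Sparsely active networks with scheduled fields give a matching upper bound for every symmetric task and for almost every task on $n$ bits. For these tasks the least dissipation obeys $1+\mathcal C\asymp 1+d^2/\mathcal N$ once the budget exceeds a constant times $n\log n$. The drift term is necessary: with rapidly changing fields, every task can be solved with $O(n)$ spikes and arbitrarily small entropy flow. For finite-state Markov jump processes with bidirectional transitions, the lower bound holds without a drift term.

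## Introduction

How much must a physical system dissipate in order to solve a given problem? Erasing information has a fixed cost [1], but a computation can be arranged to erase almost nothing, and it can then be run with arbitrarily little dissipation if it is run slowly enough [2]. The question therefore concerns a trade-off between dissipation and some other resource. Stochastic thermodynamics supplies such trade-offs in the form of speed limits [3, 4]. These charge for the distance that a distribution travels, and the output of a decision is one bit whether the decision is easy or hard. Relating dissipation to the complexity of the problem is a central goal of the field [5].

The same question arises in neuroscience, where the irreversibility of brain activity increases with task demands [6]. The kinetic Ising model gives a tractable description of irreversible spiking activity [7]. Ishihara and Shimazaki fitted its nonstationary version to mouse visual cortex and found that task engagement raised entropy flow per spike more in better-performing animals [8]. They hypothesized that entropy flow reflects the capacity to compute under energetic and temporal constraints. They left open whether the correlation reflects a computational mechanism.

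Existing theory addresses neighboring questions. The thermodynamics of circuits accounts for the heat released by individual gates [9, 10], and erasure costs have been bounded for a particular query problem [11]. Recent inequalities relate the error of Markov classifiers and trackers to their entropy production or activity [12–14]. Perlner and Liu estimated the cost of specific Brownian algorithms and found that classical search can match the energy–time scaling of Grover's algorithm [15]. The hypothesis of ref. [8] calls for a different kind of statement. It needs a trade-off that is set by the task and holds for every wiring diagram and every algorithm.

In this study, we derive such a trade-off. We consider trials with a stimulus-independent beginning and end, in which the network itself produces the response. We show that the response probability can be approximated using interactions among only $O(\sqrt{(\mathcal N+1)(\mathcal C+1)})$ single-neuron updates. Here $\mathcal N$ is a spike budget and $\mathcal C$ is the entropy flow of a complete trial plus a drift term. When each update sees one stimulus feature, every lower bound on the approximate degree of a task thus becomes a lower bound on dissipation. Matching constructions determine $1+\mathcal C$ up to a constant factor for all symmetric tasks and for almost all tasks on $n$ bits, at budgets above order $n\log n$. We also show that the entropy flow of ref. [8], taken without the drift term, obeys no such bound when fields may change abruptly.

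The remainder of the paper has three parts. Results defines the model and states the lower bounds, the constructions and an extension to continuous time. Discussion relates them to earlier work and describes their limits. Methods contains the proofs.

## Results

### Kinetic Ising networks performing a task

Let $\mathbf x_t\in\{0,1\}^N$ be the activity of $N$ neurons in bin $t=0,\dots,T$, where $T\ge2$. The transition probability in bin $t\ge1$ is

$$
p_t(\mathbf y|\mathbf x)=\prod_{i=1}^N\frac{e^{y_ih_{i,t}(\mathbf x)}}{1+e^{h_{i,t}(\mathbf x)}},\qquad h_{i,t}(\mathbf x)=\theta_{i,t}+\sum_j\theta_{ij,t}x_j .
\tag{1}
$$

Neuron $i$ thus fires with probability $r(h_{i,t})$, where $r(h)=1/(1+e^{-h})$. We write $\boldsymbol\theta^i_t$ for its field and incoming couplings. These may be arbitrary functions of a stimulus $s$ taken from a finite set. Expectations $E$ are over the activity for a fixed stimulus unless stated otherwise. We make two assumptions throughout.

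**(A1)** The baseline distribution $p_0$ of $\mathbf x_0$ is strictly positive. Neither $p_0$ nor the parameters in bins $1$ and $T$ depend on $s$.

**(A2)** In each bin $t\ge2$, a response is triggered with probability $c_t(\mathbf x_t)$. The functions $c_t:\{0,1\}^N\to[0,1]$ are arbitrary but do not depend on $s$.

The behavior of the network is its probability of responding at least once,

$$
\Psi(s)=1-E\prod_{t=2}^T\bigl(1-c_t(\mathbf x_t)\bigr).
$$

This covers go/no-go tasks, and it covers any decoder applied to the state at one fixed time. We assume nothing about the size, sign or symmetry of the couplings.

### Spike budget and dissipation

Let $\mathcal S$ be any set containing all neurons whose parameters depend on the stimulus. We call its members sensory neurons. With $\bar r_{i,t}(\mathbf x)=\max_s r(h_{i,t}(\mathbf x))$, the *spike budget* is

$$
\mathcal N(s)=E\sum_{i\in\mathcal S}\Bigl[x_{i,0}+\sum_{t=1}^T\bar r_{i,t}(\mathbf x_{t-1})\Bigr].
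\tag{2}
$$

The maximum accounts for neurons that signal by staying silent. If changing the stimulus shifts each input by at most $b$, then $\mathcal N$ lies between the expected number of sensory spikes and $e^b$ times that number. Spikes outside $\mathcal S$ are not counted.

The entropy flow in bin $t$ is defined as in ref. [8]. We sum it over a complete trial:

$$
\sigma_t^{\rm flow}=E\log\frac{p_t(\mathbf x_t|\mathbf x_{t-1})}{p_t(\mathbf x_{t-1}|\mathbf x_t)},\qquad
\Sigma(s)=\sum_{t=1}^T\sigma_t^{\rm flow}+E\log\frac{p_0(\mathbf x_0)}{p_0(\mathbf x_T)} .
\tag{3}
$$

The last term is the entropy flow of one further step that resets the network to $p_0$. It vanishes if the activity has already returned to baseline, or if the baseline is uniform.

We measure changes of the parameters with the Rényi divergence $D_2(p\|p')=\log\sum p^2/p'$. The *drift* $\mathcal D$ and the *dissipation* $\mathcal C$ are

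$$
\mathcal D(s)=\sum_{t=1}^{T-1}E\,D_2\bigl(p_t(\cdot|\mathbf x_t)\,\|\,p_{t+1}(\cdot|\mathbf x_t)\bigr),\qquad \mathcal C=\Sigma+\mathcal D .
\tag{4}
$$

Bins in which the parameters stay constant contribute nothing to $\mathcal D$. If $|h_{i,t+1}(\mathbf x)-h_{i,t}(\mathbf x)|\le\delta\le1$ everywhere, then $\mathcal D$ is at most $3\delta^2$ times the expected number of spikes (Eq. 11 in Methods).

An alternative to the drift term is to evaluate each reverse transition with the parameters of the next bin. This gives the *shifted entropy flow* $\widetilde\Sigma(s)=EW$, where

$$
W=\log\frac{p_0(\mathbf x_0)}{p_0(\mathbf x_T)}+\sum_{t=1}^T\log\frac{p_t(\mathbf x_t|\mathbf x_{t-1})}{p_{t+1}(\mathbf x_{t-1}|\mathbf x_t)},\qquad p_{T+1}:=p_T .
\tag{5}
$$

We show in Methods that $0\le\widetilde\Sigma\le2\mathcal C$.

### Spikes and dissipation bound the order of behavior

A function of the stimulus has *order at most $d$* if it is a sum of terms, each of which depends on $s$ only through at most $d$ of the vectors $\boldsymbol\theta_t^i(s)$. This is a restriction whenever individual neurons see only part of the stimulus.

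**Theorem 1.** *For every network satisfying (A1) and (A2), and all integers $M,K\ge1$, there is a function $g$ of order at most $56\sqrt{MK}$ such that, for every stimulus $s$,*

$$
|\Psi(s)-g(s)|<\frac{2(\mathcal N(s)+1)}{M}+\frac{2(\mathcal C(s)+1)}{K}.
\tag{6}
$$

*The same holds with $\widetilde\Sigma$ in place of $\mathcal C$.*

The constants do not depend on $N$, $T$ or the couplings. The proof never uses the linearity of $h_{i,t}$, so the theorem also covers higher-order interactions in the input to each neuron.

The first consequence concerns discrimination performance. We call a go ensemble and a no-go ensemble of stimuli *$d$-matched* if any $d$ of the vectors $\boldsymbol\theta^i_t(s)$ have the same joint distribution under both. For example, this holds if receptive fields contain at most $w$ pixels and two classes of textures have identical statistics up to order $wd$. The hit rate $R_H$ and the false-alarm rate $R_F$ are the averages of $\Psi$ over the two ensembles.

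**Corollary 1.** *For $d$-matched ensembles with $d\ge1$,*

$$
|R_H-R_F|\le\frac{560}{d}\sqrt{(\mathcal N+1)(\mathcal C+1)},
\tag{7}
$$

*where $\mathcal N$ and $\mathcal C$ are averaged over the equal mixture of the ensembles.*

To express this per spike, suppose that the stimulus shifts inputs by at most $b$ and that inputs drift by at most $\delta\le1$ per bin. Let $n_{\rm sp}\ge1$ be the mean number of spikes in a trial, and let $\varsigma=\Sigma/n_{\rm sp}$ be the entropy flow per spike. Equation 7 then gives

$$
|R_H-R_F|\le C_b\,\frac{n_{\rm sp}}{d}\sqrt{\varsigma+\delta^2+1/n_{\rm sp}},
\tag{8}
$$

where $C_b$ depends only on $b$. At a fixed spike count, and when the last two terms under the root are negligible, the ceiling on performance is proportional to the square root of the entropy flow per spike.

### Lower bounds for specific tasks

Let the stimulus consist of $n$ features $s_1,\dots,s_n$, and let a task be a function $f$ with values in $\{0,1\}$. A network *solves* $f$ if $|\Psi(s)-f(s)|\le1/4$ for all $s$. It is *local* if each $\boldsymbol\theta_t^i$ depends on at most one feature, which may vary with $i$ and $t$. The *approximate degree* $\widetilde{\deg}(f)$ is the least degree of a real polynomial that is within $1/3$ of $f$ at every stimulus [16]. For nonbinary features, the variables of the polynomial are the indicators of the feature values.

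**Corollary 2.** *Let $\mathcal N$ and $\mathcal C$ denote maxima over stimuli.*

*(a) There is an absolute constant $c>0$ such that every local network that solves $f$ satisfies*

$$
(\mathcal N+1)(\mathcal C+1)\ge c\,\widetilde{\deg}(f)^2 .
\tag{9}
$$

*(b) Let $s\in\{0,1\}^n$ with $n$ even, and fix $a\ge1$. Suppose that $NT\le n^a$ and that each $\boldsymbol\theta^i_t$ depends on $s$ only through a weighted sum of the features. The weights may vary with $i$ and $t$ and are integers of modulus at most $n^a$. If the network solves the task $f(s)=\sum_{j\le n/2}s_js_{j+n/2}\bmod 2$, then $(\mathcal N+1)(\mathcal C+1)\ge c_a\,n^2/\log^2n$, where $c_a>0$ depends only on $a$.*

Part (b) shows that the trade-off persists when linear receptive fields cover the entire stimulus. Part (a) can be combined with the following published results.

- A task on $\{0,1\}^n$ is *symmetric* if it depends only on $|s|=\sum_js_j$. For a nonconstant symmetric task, let $k_f$ be the least positive integer such that $f$ is constant on the possibly empty range $k_f\le|s|\le n-k_f$. Then $\widetilde{\deg}(f)=\Theta(\sqrt{nk_f})$ [17]. Detecting an active feature has $k_f=1$, whereas majority and parity have $k_f=\Theta(n)$.
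- A fraction tending to one of all tasks on $\{0,1\}^n$ have $\widetilde{\deg}(f)=\Omega(n)$ [18].
- Deciding whether any item occurs twice among $n$ items, drawn from an alphabet of size at least $n$, has approximate degree $\Omega(n^{2/3})$ [19, 20].

For example, a local network that decides the majority of $n$ features with a budget of $n^{3/2}$ spikes must have dissipation $\Omega(\sqrt n)$. This holds however many hidden neurons and time bins it uses.

The cost is that of computing the response, because sensing alone can be almost free. Take $n$ uncoupled neurons with baseline firing probability $\epsilon$, and let neuron $j$ fire with probability $\epsilon(1+s_j)$ for order $\epsilon^{-1}\log n$ bins. The raster determines $s$ with high probability, while $\mathcal N=O(n\log n)$ and $\mathcal C=O(n\epsilon)$. Assumption (A2) excludes an external observer who stores this raster and performs the task.

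### Sparsely active networks attain the bound

Let $\mathcal C^*(f,B)$ be the infimum of $\max_s\mathcal C(s)$ over local networks that solve $f$ with $\max_s\mathcal N(s)\le B$.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every nonconstant task $f$ on $\{0,1\}^n$.*

*(a) If $f$ has a decision tree of depth $L$ and $B\ge CL\log(2L)$, then $\mathcal C^*(f,B)\le CL^2/B$.*

*(b) If $f$ is symmetric and $B\ge Cn\log(2n)$, then $\mathcal C^*(f,B)\le Cnk_f/B$.*

*The networks have constant symmetric couplings, receive the stimulus through time-varying fields, and count every neuron in the budget. They have $O(2^L)$ neurons in (a) and $O(n)$ neurons in (b).*

Every task has a decision tree of depth at most $n$. Theorem 2, Corollary 2 and refs. [17, 18] therefore give

$$
1+\mathcal C^*(f,B)\;\asymp\;1+\frac{\widetilde{\deg}(f)^2}{B}\qquad\text{for all }B\ge Cn\log(2n).
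\tag{10}
$$

Equation 10 holds, with absolute constants, for every nonconstant symmetric task and for a fraction tending to one of all tasks. For these tasks, the least dissipation per budgeted spike is of order $(\widetilde{\deg}(f)/B)^2$ until the total dissipation falls to a constant.

For an arbitrary nonconstant task on $\{0,1\}^n$, the least value of $(\mathcal N+1)(\mathcal C+1)$ over local networks lies between constant multiples of $\widetilde{\deg}(f)^2$ and $L^2$. Approximate degree and minimal decision-tree depth are polynomially related [16], so this thermodynamic cost is polynomially related to both.

### Entropy flow alone does not limit rapidly driven networks

**Theorem 3.** *There is an absolute constant $C$ such that, for every nonconstant task on $\{0,1\}^n$ and every $\epsilon>0$, some local network with constant symmetric couplings solves the task with $\mathcal N(s)\le Cn$ and $\Sigma(s)\le\epsilon$ for all $s$.*

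Thus $\mathcal C$ cannot be replaced by $\Sigma$ in Eq. 9. In the construction, each bin exchanges two activity patterns almost deterministically. Such a step is its own reverse, so Eq. 3 assigns it almost no flow, although a sequence of different exchanges can compute anything. The drift term and the shifted flow both detect this use of the external fields.

### Asynchronous dynamics in continuous time

Consider a Markov jump process on a finite state space. Its time span $[0,T]$ is divided into finitely many fixed intervals. On each interval, jumps occur through finitely many channels $\alpha$ with constant rates $\Gamma^\alpha(x,y)$. We assume that $\Gamma^\alpha(x,y)>0$ if and only if $\Gamma^\alpha(y,x)>0$. The rates of *sensory* channels may depend on $s$. The initial distribution $p_0>0$ does not, and responses are triggered as in (A2) at the ends of the intervals.

Let $\bar\Gamma_t(x)$ be the total sensory jump rate out of $x$ at time $t$, maximized over stimuli. Define

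$$
\mathcal N=E\int_0^T\bar\Gamma_t(x_t)\,dt,\qquad
\Sigma=E\Bigl[\log\frac{p_0(x_0)}{p_0(x_T)}+\sum_{\text{jumps}}\log\frac{\Gamma^\alpha(x,y)}{\Gamma^\alpha(y,x)}\Bigr].
$$

If the process ends in the distribution $p_0$, then $\Sigma$ is its usual entropy production [3]. Order and locality are defined as before, with the rates of one channel on one interval in place of $\boldsymbol\theta^i_t$.

**Theorem 4.** *For these jump processes, Theorem 1, Corollary 1 and Corollary 2(a) hold with $\mathcal C=\Sigma$.*

## Discussion

Our results give the hypothesis of Ishihara and Shimazaki [8] a precise form. Under bounded stimulus modulation and slow drift, entropy flow per spike limits performance through Eq. 8. Equation 10 shows that the underlying trade-off cannot be improved beyond a constant factor. Under abrupt driving the hypothesis fails for the entropy flow as they define it, but it holds for the shifted flow of Eq. 5. The shifted flow can be evaluated from the same fitted parameters and does not require the entropy of the system.

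The proof builds on several earlier ideas. Approximate degree is a standard lower bound on quantum query complexity [21], and its dual description by matched ensembles is developed in ref. [22]. Carne [23] approximated $T$ steps of a fixed reversible chain by a polynomial of degree of order $\sqrt T$, which underlies quantum fast-forwarding [24]. Lin and Lin found a quadratic relation between quantum queries and queries constrained by repeated measurement [25]. Our networks are neither reversible nor time-homogeneous. We handle both features by adding the entropy of the bath to the state, which turns every update into an orthogonal projection. Polynomials with the degree scaling of Lemma 2 appear in refs. [26–28], and we include a construction because we need control of both their decay and their growth. The upper bounds combine Bennett's reversal of a computation [2] with slow ramps guided by thermodynamic length [29].

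The results have several limits. The bounds concern the whole network that produces the response, so they do not apply directly to a recorded subpopulation and do not establish the cause of the correlation observed in mice. Their constants are large, and their content lies in the scaling. The constructions use externally scheduled fields and consult the stimulus a second time to undo the computation. We do not count the cost of generating that schedule. Finally, Eq. 10 covers symmetric and typical tasks, and we do not determine the full trade-off for every task.

In summary, under (A1) and (A2), a local network needs a product of spikes and dissipation that grows at least as the square of the approximate degree of its task. For majority, parity and almost all other tasks, this price is also sufficient.

## Methods

### Comparison of the two entropy flows

Let $b_t(\cdot|\mathbf x_t)$ be the true conditional distribution of $\mathbf x_{t-1}$ given $\mathbf x_t$, and let $S_t$ be the entropy of $\mathbf x_t$. The entropy production in bin $t$ is

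$$
\sigma_t=\sigma_t^{\rm flow}+S_t-S_{t-1}=E\,D_{\rm KL}\bigl(b_t(\cdot|\mathbf x_t)\,\|\,p_t(\cdot|\mathbf x_t)\bigr)\ge0 .
$$

Summing over bins gives $\Sigma=\sum_t\sigma_t+D_{\rm KL}(\mathrm{law}(\mathbf x_T)\|p_0)\ge\sum_t\sigma_t$.

For strictly positive distributions $b,p,p'$, Jensen's inequality gives $E_b\log\frac{p^2}{p'b}\le D_2(p\|p')$. Equivalently, $E_b\log(p/p')\le D_{\rm KL}(b\|p)+D_2(p\|p')$. Applying this conditionally on $\mathbf x_t$, we obtain

$$
\widetilde\Sigma-\Sigma=\sum_{t=1}^{T-1}E\log\frac{p_t(\mathbf x_{t-1}|\mathbf x_t)}{p_{t+1}(\mathbf x_{t-1}|\mathbf x_t)}\le\Sigma+\mathcal D .
$$

Hence $\widetilde\Sigma\le2\mathcal C$.

The denominators in Eq. 5 multiply to a probability distribution on paths, so $Ee^{-W}=1$. It follows that $\widetilde\Sigma\ge0$. Since $\max(W,0)\le W+e^{-W}$, it also follows that $\Pr(W>K)\le(\widetilde\Sigma+1)/K$.

We also need a bound for one neuron. Write $r(h)$ for the Bernoulli distribution with that mean. Since $|r''|\le r'$, we have $|r(h)-r(h')|\le r'(h')(e^{|h-h'|}-1)$. Therefore

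$$
D_{\rm KL}\bigl(r(h)\|r(h')\bigr)\le D_2\bigl(r(h)\|r(h')\bigr)\le\frac{(r(h)-r(h'))^2}{r'(h')}\le r'(h')\bigl(e^{|h-h'|}-1\bigr)^2 .
\tag{11}
$$

Here $r'(h')\le\min\{r(h'),e^{-|h'|}\}$. The divergence $D_2$ is additive over independent neurons, and $(e^\delta-1)^2\le3\delta^2$ for $\delta\le1$. This proves the bound on $\mathcal D$ stated after Eq. 4.

### The network as a product of projections

Define

$$
n_t(\mathbf y,\mathbf x)=\sum_{i\in\mathcal S}\bigl[y_i+\bar r_{i,t}(\mathbf x)\bigr],\qquad A=\sum_{t=2}^Tn_t(\mathbf x_{t-2},\mathbf x_{t-1}).
$$

The functions $n_t$ do not depend on $s$, and $EA\le2\mathcal N$.

**Lemma 1.** *For integers $M,K\ge1$ there are real polynomials $F_s(z)$ with the following properties.*

1. *The coefficient of $z^l$, as a function of $s$, has order at most $l$.*
2. $|1-\Psi(s)-F_s(1)|\le\Pr(W>K)+\Pr(A>M)$.
3. *$|F_s(z)|^2\le2e^K$ for complex $z$ with $|1-z|\le1$.*
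4. *$|F_s(z)|\le e^{4M|z|}$ for all complex $z$.*

*Proof.* We use the standard representation of synchronous dynamics by two consecutive patterns [30]. At the start of bin $t$, two registers hold $(\mathbf y,\mathbf x)=(\mathbf x_{t-2},\mathbf x_{t-1})$. We overwrite $\mathbf y$ with $\mathbf x_t$, one neuron at a time, and then exchange the registers. Regrouping Eq. 5 gives

$$
W=\log\frac{\nu(\mathbf x_0,\mathbf x_1)}{\nu'(\mathbf x_{T-1},\mathbf x_T)}+\sum_{t=2}^T\sum_ih_{i,t}(\mathbf x_{t-1})\,(x_{i,t}-x_{i,t-2}).
\tag{12}
$$

Here $\nu(\mathbf y,\mathbf x)=p_0(\mathbf y)p_1(\mathbf x|\mathbf y)$ and $\nu'(\mathbf y,\mathbf x)=p_0(\mathbf x)p_T(\mathbf y|\mathbf x)$. Both are probability distributions, and by (A1) neither depends on $s$.

We add two real coordinates to the state: the entropy $q$ of the bath and a counter $a$. Let $\mu$ be counting measure on $(\mathbf y,\mathbf x)$ times $e^q\,dq\,da$. We work in the complex space $L^2(\mu)$, which does not depend on $s$.

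Let $\Pi_{i,t}$ be the Markov operator of the following update. It replaces $y_i$ by a Bernoulli variable $y_i'$ of mean $r(h)$, where $h=h_{i,t}(\mathbf x)$, and it adds $h(y_i'-y_i)$ to $q$. This update preserves $u=q-hy_i$. With $u$ in place of $q$ as a coordinate, $\mu$ has density $e^{hy_i}e^u$. The conditional distribution of $y_i$ given the other coordinates is then Bernoulli with mean $r(h)$. Hence $\Pi_{i,t}$ is a conditional expectation, and so it is an orthogonal projection on $L^2(\mu)$.

Define two further operators by

$$
\begin{aligned}
V_t\phi(\mathbf y,\mathbf x,q,a)&=\phi(\mathbf y,\mathbf x,q,a+n_t(\mathbf y,\mathbf x)),\\
U_t\phi(\mathbf y,\mathbf x,q,a)&=(1-c_t(\mathbf y))\,\phi(\mathbf x,\mathbf y,q,a).
\end{aligned}
$$

Both have norm at most one and do not depend on $s$. Set

$$
G_t(z)=V_t\prod_{i\in\mathcal S}\bigl[I-z(I-\Pi_{i,t})\bigr]\prod_{i\notin\mathcal S}\Pi_{i,t}\;U_t,\qquad
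F_s(z)=\int\rho\;G_2(z)\cdots G_T(z)\phi\;d\mu,
$$

where

$$
\rho=M^{-1}\,\mathbf 1\{e^q\le\nu(\mathbf y,\mathbf x),\ 0\le a\le M\},\qquad
\phi=\mathbf 1\{e^q\le e^K\nu'(\mathbf y,\mathbf x),\ 0\le a\le2M\}.
$$

Direct integration gives $\int\rho\,d\mu=1$, $\|\rho\|^2=1/M$ and $\|\phi\|^2=2Me^K$.

*Property 1.* Each term in the coefficient of $z^l$ contains $l$ factors $I-\Pi_{i,t}$ with $i\in\mathcal S$. Each such factor depends on $s$ only through $\boldsymbol\theta^i_t(s)$. Nothing else in the term depends on $s$.

*Property 2.* At $z=1$, the operators run the network and weight each path by its probability of producing no response. Under the initial distribution $\rho\mu$, the registers have distribution $\nu$, and we have $q\le\log\nu$ and $0\le a\le M$. By Eq. 12, the final coordinates satisfy $q\le W+\log\nu'$ and $0\le a\le M+A$. Thus $\phi=1$ whenever $W\le K$ and $A\le M$.

*Property 3.* We have $I-z(I-\Pi)=\Pi+(1-z)(I-\Pi)$, which has norm at most one when $|1-z|\le1$. Hence $|F_s(z)|^2\le\|\rho\|^2\|\phi\|^2=2e^K$.

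*Property 4.* Let $\beta\le y_i+\bar r_{i,t}(\mathbf x)$ be the probability that $\Pi_{i,t}$ changes $y_i$. The kernel of $I-z(I-\Pi_{i,t})$ gives weight $z\beta$ to this change and weight $1-z\beta$ to no change. Its total absolute weight is at most $e^{2|z|\beta}$. Within a bin, $y_i$ is untouched until its own update. The total absolute weight of $G_t(z)$ from a given state is therefore at most $e^{2|z|n_t(\mathbf y,\mathbf x)}$.

Dividing the absolute weights by this factor gives a substochastic kernel. Along any path from the support of $\rho$ to the support of $\phi$, the counter ensures that $\sum_tn_t\le2M$. The factors that we divided out thus multiply to at most $e^{4M|z|}$. ∎

### Extrapolation from low-order coefficients

**Lemma 2.** *For integers $M,K\ge1$ there are $d\le56\sqrt{MK}$ and real numbers $\gamma_0,\dots,\gamma_d$, depending only on $M$ and $K$, such that every polynomial $F(z)=\sum_lf_lz^l$ with properties 3 and 4 of Lemma 1 satisfies*

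$$
\Bigl|F(1)-\sum_{l\le d}\gamma_lf_l\Bigr|\le2^{-K}+2^{-M}.
$$

*Proof.* Suppose first that $16M\le56\sqrt{MK}$. Take $d=16M$ and $\gamma_l=1$. Cauchy's estimate on $|z|=2$ gives $|f_l|\le e^{8M}2^{-l}$. The error is then at most $e^{8M}2^{-16M}\le2^{-M}$.

Now suppose that $56\sqrt{MK}<16M$, and set $J=64M$, so that $K<J$. Write $F(1-w)=\sum_ja_jw^j$, so that $a_0=F(1)$. Parseval's identity on $|w|=1$ and Cauchy's estimate on $|w|=2$ give

$$
\sum_j|a_j|^2\le2e^K,\qquad |a_j|\le e^{12M}2^{-j}.
\tag{13}
$$

For a real polynomial $Q$ of degree $d$, the sum $\sum_ja_jQ(j)$ equals $Q(w\partial_w)F(1-w)$ evaluated at $w=1$. It is therefore a fixed real linear combination of $f_0,\dots,f_d$. We will choose $Q$ so that this sum is close to $a_0$.

For $m\ge1$, define

$$
P_m(u)=\frac1{m^2}\prod_{b=1}^{m-1}4\Bigl(\sin^2\frac{b\pi}m-\frac uJ\Bigr).
$$

The factorization of the Chebyshev polynomial of the second kind shows that $P_m(J\sin^2\vartheta)=\bigl(\frac{\sin m\vartheta}{m\sin\vartheta}\bigr)^2$. From these two expressions, $P_m(0)=1$ and

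$$
0\le P_m(u)\le\frac J{m^2u}\quad(0<u\le J),\qquad
|P_m(u)|\le\frac{(4u/J)^{m-1}}{m^2}\quad(u\ge J).
\tag{14}
$$

Let $m_l=\lceil2\sqrt{J/l}\,\rceil$, and set

$$
Q(u)=P_{m_1}(u)\prod_{l=1}^K\Bigl(1-\frac ul\Bigr)P_{m_l}(u).
$$

Then $Q(0)=1$, and the degree of $Q$ satisfies

$$
d=m_1-1+\sum_{l\le K}m_l\le2\sqrt J+4\sqrt{JK}+K\le7\sqrt{JK}=56\sqrt{MK}<J/4 .
$$

We bound $Q$ at the positive integers using Eq. 14 and $m_l^2\ge4J/l$.

- For $1\le j\le K$, we have $Q(j)=0$.
- For $K<j\le J$, each factor $(1-j/l)P_{m_l}(j)$ has modulus at most $1/4$, and $P_{m_1}(j)\le1/(4j)$. Hence $|Q(j)|\le4^{-K-1}/j$.
- For $j>J$, each factor $(1-j/l)P_{m_l}(j)$ has modulus at most $(4j/J)^{m_l}$. Hence $|Q(j)|\le(4j/J)^{J/4}\le e^{j/e}$, where we used $\log u\le u/e$.

By Eq. 13 and the Cauchy–Schwarz inequality,

$$
\Bigl|\sum_{j\ge1}a_jQ(j)\Bigr|\le\sqrt{2e^K}\,4^{-K-1}\frac{\pi}{\sqrt6}+e^{12M}\sum_{j>64M}e^{-(\log2-1/e)j}.
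$$

The first term is at most $2^{-K}$. Since $\log2-1/e>0.32$, the second is at most $3e^{-8M}\le2^{-M}$. ∎

### Proofs of the lower bounds

*Proof of Theorem 1.* Let $f_l(s)$ be the coefficients of $F_s$, and set $g(s)=1-\sum_{l\le d}\gamma_lf_l(s)$. This function has order at most $d$. By Lemmas 1 and 2, Markov's inequality and the bound $2^{-k}\le1/(2k)$,

$$
|\Psi(s)-g(s)|\le\frac{\widetilde\Sigma(s)+3/2}{K}+\frac{2\mathcal N(s)+1/2}{M}.
\tag{15}
$$

Both versions of Eq. 6 follow from $0\le\widetilde\Sigma\le2\mathcal C$. ∎

For $0<\epsilon\le1$, choose $M=\lceil4(\mathcal N+1)/\epsilon\rceil$ and $K=\lceil4(\mathcal C+1)/\epsilon\rceil$. The order of $g$ is then at most

$$
280\,\epsilon^{-1}\sqrt{(\mathcal N+1)(\mathcal C+1)}.
\tag{16}
$$

If $\mathcal N$ and $\mathcal C$ are averages over an ensemble, the average of $|\Psi-g|$ is less than $\epsilon$. If they are maxima, then $|\Psi-g|<\epsilon$ everywhere.

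*Proof of Corollary 1.* Suppose that $R_H\ne R_F$, and take $\epsilon=|R_H-R_F|/2$. The averages of $|\Psi-g|$ over the two ensembles sum to less than $|R_H-R_F|$. Thus $g$ has different averages over the two ensembles. Since they are $d$-matched, the quantity in Eq. 16 must exceed $d$. This gives Eq. 7. ∎

*Proof of Corollary 2.* Take $\epsilon=1/12$, so that $|g-f|<1/3$, and let $d$ be the integer part of Eq. 16.

For a local network, each term of $g$ depends on at most $d$ features. Hence $g$ is a polynomial of degree at most $d$, which proves (a).

For (b), regard $g$ as a matrix whose rows and columns are indexed by the two halves of $s$. After grouping terms, it is a sum of at most $(NT+1)^d$ matrices. Each depends on its row only through at most $d$ integers of modulus at most $n^{a+1}$, so each has rank at most $(2n^{a+1}+1)^d$. The matrix $1/2-g$ has the sign pattern of the Hadamard matrix of size $2^{n/2}$. By Forster's theorem, every real matrix with this sign pattern has rank at least $2^{n/4}$ [31]. Thus

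$$
1+\bigl[(n^a+1)(2n^{a+1}+1)\bigr]^d\ge2^{n/4}.
$$

For large $n$ this gives $d=\Omega(n/\log n)$, with a constant depending only on $a$. The remaining values of $n$ are covered by decreasing $c_a$. ∎

### A network that carries a token

The constructions move a small group of active neurons, the *token*, along a rooted tree of *sites*. Time is divided into $L$ windows. In each window, some disjoint downward paths of sites are *driven*. A token on a driven path advances by one site, and any other token stays in place. The token starts at the root.

*Decision trees.* The sites are the nodes of the decision tree. In window $j$, every internal node at depth $j-1$ drives the two-site path to the child selected by its feature. The token moves at most $k=L$ times and ends at the leaf that determines $f$.

*Symmetric tasks.* Let $k=k_f$ and $L=n$. Take a chain of sites $0,\dots,k-1$, and attach leaves $\ell_1,\dots,\ell_n$ to site $k-1$. In window $j$, drive the path $0,\dots,k-1,\ell_j$ if and only if $s_j=1$. The token moves at most $k$ times, and its final position determines $\min(|s|,k)$. A second, disconnected copy counts zeros in the same way, and the two positions together determine $f$. The costs of the copies add, so we analyze one.

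In both cases, the token never starts a window on the last site of a driven path. Also, a child that branches off a driven path is never itself driven in that window.

Replace each site $v$ by a chain of four neurons $v_0,v_1,v_2,v_3$, and join $v_3$ to $u_0$ for each child $u$ of $v$. The neurons form a tree, and $\log N=O(L)$. Give each edge the symmetric coupling $2\Lambda$, with $\Lambda$ chosen below, and set all other couplings to zero.

All fields lie in $[-3\Lambda,-\Lambda]$. A neuron is *open* if its field is $-\Lambda$ and *closed* if its field is $-3\Lambda$. The inputs then obey three rules:

- A neuron with no active neighbor has input at most $-\Lambda$.
- A closed neuron with one active neighbor has input $-\Lambda$.
- An open neuron with an active neighbor has input at least $\Lambda$.

At rest, $v_1$ and $v_2$ are open and $v_0$ and $v_3$ are closed. Undriven sites are at rest, and all sites are at rest in bins $1$ and $T$. We number the neurons of a driven path $0,1,2,\dots$ from the top. The fields of each site depend on at most one feature in each window, so the network is local.

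The baseline $p_0$ is the product distribution with inputs $\pm\Lambda$ that favors the initial token. The *ideal process* starts exactly at this token, and every neuron whose input has modulus at least $\Lambda$ follows the sign of its input. Other neurons are updated as usual. The actual and ideal processes can be coupled so that they differ with probability at most $N(T+1)e^{-\Lambda}$.

Since $\sum_i|h_{i,t}|\le7N\Lambda$, the path functionals in Eqs. 2–4 are all $O(NT\Lambda)$ for $\Lambda\ge1$. Averaging them over the ideal process instead of the actual one changes them by $O(\eta)$, where

$$
\eta=(NT)^2\Lambda e^{-\Lambda/2}.
$$

In the ideal processes below, the active neurons form a connected set of size at most three. Any other neuron then has at most one active neighbor. It has $\bar r_{i,t}\le e^{-\Lambda}$ unless it is adjacent to the token and is not closed for some stimulus in that bin. There are only boundedly many such neurons, because at most two children of a site can be driven in a given window. Counting all neurons in the budget, we obtain

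$$
\mathcal N=O(T+\eta).
\tag{17}
$$

### Slow driving

*Proof of Theorem 2.* We first construct a ramp. Let $m\ge2$ be an integer, and let $\kappa\ge0$ be the least integer such that

$$
\Lambda:=2(5/4)^\kappa\log m\ \ge\ C_0\log(NLm),
$$

where $C_0$ is a large absolute constant. Since $\log N=O(L)$, we have $\kappa=O(\log2L)$. Thus $\kappa\le m$ whenever $m\ge C_1\log(2L)$ for a suitable constant $C_1$, which we now assume.

Let $-\Lambda=\lambda_0<\dots<\lambda_\tau=\Lambda$ list the numbers

$$
\pm2\log(m/l)\quad(1\le l\le m),\qquad \pm2(5/4)^b\log m\quad(1\le b\le\kappa).
$$

Then $\tau\le4m$, and consecutive values differ by at most $\Lambda/4$.

Consider the right side of Eq. 11 for consecutive values, taken in either order. For the step between $l$ and $l+1$, it is at most $(2l/m)^2(3/l)^2=36/m^2$. For the step between $b$ and $b+1$, with $b\ge0$, it is at most $m^{-(5/4)^b}\le m^{-1-b/4}$. Summing gives

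$$
\sum_{l=1}^\tau\Bigl[D_2\bigl(r(\lambda_{l-1})\|r(\lambda_l)\bigr)+D_2\bigl(r(\lambda_l)\|r(\lambda_{l-1})\bigr)\Bigr]=O(1/m).
\tag{18}
$$

To open a neuron, we give it the fields $\lambda_l-2\Lambda$ for $l=1,\dots,\tau$ in successive bins. To close it, we use $l=\tau-1,\dots,0$.

A token at site $v$ consists of the active pair $v_1,v_2$. A window consists of eight ramps. On a driven path, for $b=1,2,3,4$ in turn, we first open all neurons congruent to $b+2$ modulo 4 and then close all neurons congruent to $b$. This returns the fields to rest.

Suppose that the token is $\{j,j+1\}$ with $j\equiv b$. During the opening ramp, $j$ and $j+1$ keep each other active, and neuron $j+2$ has input $\lambda_l$. During the closing ramp, $j+1$ and $j+2$ keep each other active, and neuron $j$ has input $\lambda_l$. Throughout both ramps, every outside neighbor of $\{j,j+1,j+2\}$ is closed. The ideal token therefore becomes $\{j+1,j+2\}$, and it advances by one site over the window.

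During each such ramp, only one neuron can change its state. We call it the *mover*. Its input does not depend on its own state. Every other neuron has input of modulus at least $\Lambda$, with the sign that preserves its state, whichever state the mover is in.

After the last window, we read the response from the position of the token. We then undo all ramps in reverse order, which returns the ideal token to its initial position. The trial has $T=16L\tau+2$ bins. For large $C_0$ we have $\eta\le1/(4m)$, so the network solves $f$.

We now evaluate Eq. 3 along the ideal process. The reset term is zero. Each neuron other than the mover contributes $O(e^{-\Lambda})$ per bin. The mover $i$ contributes $\lambda_l(x_{i,t}-x_{i,t-1})$. Write $r_l=r(\lambda_l)$, and let $H$ be the binary entropy. Up to $O(\Lambda e^{-\Lambda})$, the expected contribution of an opening ramp is

$$
\sum_l\lambda_l(r_l-r_{l-1})=\sum_l\bigl[D_{\rm KL}(r_{l-1}\|r_l)+H(r_{l-1})-H(r_l)\bigr]=O(1/m).
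$$

The entropies telescope to zero because $H(r_0)=H(r_\tau)$, and Eq. 18 bounds the remaining terms. A closing ramp is treated in the same way. There are at most $16k$ ramps with a mover, so $\Sigma=O(k/m+\eta)$.

In Eq. 4, each mover contributes $O(1/m)$ per ramp, again by Eq. 18. Any other neuron whose field changes has no active neighbor. Its input is at most $-\Lambda$ and changes by at most $\Lambda/4$ per bin. By Eq. 11, it contributes at most $e^{-\Lambda/2}$ per bin. Hence $\mathcal D=O(k/m+\eta)$.

Together with Eq. 17, we have shown that $\mathcal N=O(Lm)$ and $\mathcal C=O(k/m)$ for every stimulus. Take $m=\lfloor c'B/L\rfloor$ with a sufficiently small absolute constant $c'$. The assumption on $B$ ensures that $m\ge C_1\log(2L)$. We obtain $\mathcal N\le B$ and $\mathcal C=O(Lk/B)$, which proves both parts. ∎

### Fast driving

*Proof of Theorem 3.* We use the decision-tree network with $L\le n$. The token is now a single active neuron. It starts at neuron $v_2$ of the root, and bin 1 moves it to $v_1$. Each window has four bins. In bin $b=1,2,3,4$ of a window, the neurons of a driven path that are congruent to $b$ or $b+1$ modulo 4 are open, and the others are closed.

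In each bin of the ideal process, the token belongs to a pair of adjacent open neurons whose other neighbors are all closed. By the three input rules, it hops to the other member of the pair. On a driven path, it advances by one site per window. On an undriven site, it alternates between $v_1$ and $v_2$ and is back at $v_1$ after four bins.

After the last window, we read the response and replay all bins in reverse order. This returns the token to its initial position, with $T=8L+2$.

Under the parameters of any bin, the old and new ideal patterns each lead to the other with probability at least $1-Ne^{-\Lambda}$. Each bin therefore contributes $O(Ne^{-\Lambda})$ to Eq. 3 for large $\Lambda$, and the reset term is zero. Hence $\Sigma=O(\eta)$. As $\Lambda\to\infty$ with $N$ and $T$ fixed, both $\Sigma$ and the error probability tend to zero. Equation 17 gives $\mathcal N=O(n)$. ∎

### Jump processes

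*Proof of Theorem 4.* On states $(x,q,a)$, let $\mu$ be counting measure times $e^q\,dq\,da$. Let $\mathcal L^\alpha$ generate the jumps of channel $\alpha$, where a jump from $x$ to $y$ changes $q$ to $q'=q+\log[\Gamma^\alpha(x,y)/\Gamma^\alpha(y,x)]$. We have $e^q\Gamma^\alpha(x,y)=e^{q'}\Gamma^\alpha(y,x)$. Hence $\mathcal L^\alpha$ is bounded, self-adjoint and nonpositive on $L^2(\mu)$. Let $\mathcal L_1$ be the sum of these generators over sensory channels, and let $\mathcal L_0$ be the sum over the others.

Divide each interval into steps of small length $\Delta$. Consider the chain that applies $I+\Delta\mathcal L_1$ and then $I+\Delta\mathcal L_0$ in each step. For small $\Delta$, both are Markov operators with spectrum in $[0,1]$.

We repeat the proof of Lemma 1 with $\nu=\nu'=p_0$. In each step, we add $\Delta\bar\Gamma_t(x)$ to the counter and then apply

$$
(I+z\Delta\mathcal L_1)(I+\Delta\mathcal L_0).
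$$

At the end of each interval, we multiply by $1-c_t(x)$. Let $A$ be the total increment of the counter, and let $W$ be the path functional in the definition of $\Sigma$.

Property 1 holds because $\mathcal L_1$ is a sum over channels. Property 2 holds as before. Property 3 follows from $|1-z\lambda|\le1$ for $0\le\lambda\le1$ and $|1-z|\le1$. Property 4 follows because $I+z\Delta\mathcal L_1$ has total absolute weight at most $e^{2|z|\Delta\bar\Gamma_t(x)}$.

Applying the same kernels in reverse order, starting from $p_0$, defines a probability distribution on channel-labeled paths whose likelihood ratio to the forward distribution is $e^{-W}$. Thus $Ee^{-W}=1$. Equation 15 therefore holds for the discretized chain, with $EW$ in place of $\widetilde\Sigma$ and $EA$ in place of $2\mathcal N$, for some function $g_\Delta$ of order at most $56\sqrt{MK}$.

As $\Delta\to0$, the response probability, $EA$ and $EW$ converge to $\Psi$, $\mathcal N$ and $\Sigma$, by convergence of the Euler scheme for a finite linear system. The functions $g_\Delta$ remain bounded and lie in a fixed finite-dimensional space. A subsequence converges to a function $g$ of the same order that satisfies Eq. 6 with $\mathcal C=\Sigma$. The proofs of Corollary 1 and Corollary 2(a) use only Eq. 6 and the order of $g$. ∎

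## References

1. Landauer, R. Irreversibility and heat generation in the computing process. *IBM J. Res. Dev.* **5**, 183–191 (1961).
2. Bennett, C. H. The thermodynamics of computation—a review. *Int. J. Theor. Phys.* **21**, 905–940 (1982).
3. Seifert, U. Stochastic thermodynamics, fluctuation theorems and molecular machines. *Rep. Prog. Phys.* **75**, 126001 (2012).
4. Shiraishi, N., Funo, K. & Saito, K. Speed limit for classical stochastic processes. *Phys. Rev. Lett.* **121**, 070601 (2018).
5. Wolpert, D. H. *et al.* Is stochastic thermodynamics the key to understanding the energy costs of computation? *Proc. Natl. Acad. Sci. U.S.A.* **121**, e2321112121 (2024).
6. Lynn, C. W., Cornblath, E. J., Papadopoulos, L., Bertolero, M. A. & Bassett, D. S. Broken detailed balance and entropy production in the human brain. *Proc. Natl. Acad. Sci. U.S.A.* **118** (2021).
7. Aguilera, M., Igarashi, M. & Shimazaki, H. Nonequilibrium thermodynamics of the asymmetric Sherrington-Kirkpatrick model. *Nat. Commun.* **14**, 3685 (2023).
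8. Ishihara, K. & Shimazaki, H. State-space kinetic Ising model reveals task-dependent entropy flow in sparsely active nonequilibrium neuronal dynamics. arXiv:2502.15440 (2025).
9. Wolpert, D. H. & Kolchinsky, A. Thermodynamics of computing with circuits. *New J. Phys.* **22**, 063047 (2020).
10. Condon, A., Doty, D., Kornerup, N., Soloveichik, D. & Wolpert, D. The thermodynamic complexity of circuits. arXiv:2610.33193 (2026).
11. Meier, F. & Yamasaki, H. Energy-consumption advantage of quantum computation. arXiv:2305.11212 (2023).
12. Hasegawa, Y. Thermodynamics of classifiers. arXiv:2605.24365 (2026).
13. Chen, S. W. & Limmer, D. T. Entropy production bounds the accuracy of computation in Markov networks. arXiv:2608.23764 (2026).
14. Aslyamov, T. & Esposito, M. Physical limits to stochastic classifiers. arXiv:2610.20481 (2026).
15. Perlner, R. & Liu, Y.-K. Thermodynamic analysis of classical and quantum search algorithms. arXiv:1709.10510 (2017).
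16. Nisan, N. & Szegedy, M. On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4**, 301–313 (1994).
17. Paturi, R. On the degree of polynomials that approximate symmetric Boolean functions. In *Proc. 24th ACM STOC*, 468–474 (1992).
18. Ambainis, A. A note on quantum black-box complexity of almost all Boolean functions. *Inf. Process. Lett.* **71**, 5–7 (1999).
19. Aaronson, S. & Shi, Y. Quantum lower bounds for the collision and the element distinctness problems. *J. ACM* **51**, 595–605 (2004).
20. Ambainis, A. Polynomial degree and lower bounds in quantum complexity: collision and element distinctness with small range. *Theory Comput.* **1**, 37–46 (2005).
21. Beals, R., Buhrman, H., Cleve, R., Mosca, M. & de Wolf, R. Quantum lower bounds by polynomials. *J. ACM* **48**, 778–797 (2001).
22. Bogdanov, A., Ishai, Y., Viola, E. & Williamson, C. Bounded indistinguishability and the complexity of recovering secrets. In *Proc. CRYPTO* (2016).
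23. Carne, T. K. A transmutation formula for Markov chains. *Bull. Sci. Math.* **109**, 399–405 (1985).
24. Apers, S. & Sarlette, A. Quantum fast-forwarding: Markov chains and graph property testing. *Quantum Inf. Comput.* **19**, 181–213 (2019).
25. Lin, C. Y.-Y. & Lin, H.-H. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory Comput.* **12**(18), 1–35 (2016).
26. Kahn, J., Linial, N. & Samorodnitsky, A. Inclusion-exclusion: exact and approximate. *Combinatorica* **16**, 465–477 (1996).
27. Buhrman, H., Cleve, R., de Wolf, R. & Zalka, C. Bounds for small-error and zero-error quantum algorithms. In *Proc. 40th IEEE FOCS*, 358–368 (1999).
28. Borwein, P., Erdélyi, T. & Kós, G. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* **79**, 22–46 (1999).
29. Crooks, G. E. Measuring thermodynamic length. *Phys. Rev. Lett.* **99**, 100602 (2007).
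30. Peretto, P. Collective properties of neural networks: a statistical physics approach. *Biol. Cybern.* **50**, 51–62 (1984).
31. Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* **65**, 612–625 (2002).
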